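# ROBBINS–MONRO PROBLEM WITH BOTH VARIABLES SUBJECT TO ERROR: CONSISTENCY AND MINIMAX RATES WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

The root of a regression function is sought when the levels of the experiments are set with errors whose distribution is known and does not depend on the level. For functions of at most linear growth that either tend to infinity in absolute value or are bounded and monotone, a consistent procedure exists if and only if the zeros of the error's characteristic function form a set of uniqueness. For functions with slope between two positive constants and root in a given interval, the order of the minimax risk is found for every countable family of error laws with bounded variances and every assignment of prices (at least 1) to them. Responses have bounded variance throughout.

**0. Introduction.** Dupač and Král [5] studied the Robbins–Monro procedure for the equation $M(x)=0$ when an experiment ordered at level $x$ is carried out at an unobserved level $x+U$. Their Theorem 2.1 gives convergence if $M$ is increasing and odd about its root and $U$ is symmetric. They note that the procedure can converge to a wrong point otherwise. When variance $1/K$ can be bought at price $K$, they obtain mean-square error $O(N^{-1/2})$ at total price $N$, or $O(N^{-2/3})$ if $M''$ is bounded. These orders are shown to be the best for their recursion with power-law prices.

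Errors of this kind are called Berkson errors. The closest later work on root finding appears to be [10], which gives minimax rates for binary responses and a known uniform error. It retains oddness near the root and describes the removal of that assumption as difficult. In regression one usually deconvolves the mean response [2], or uses additional variables and a non-vanishing characteristic function [11], [13]. The mean response is not enough here: under errors uniform on $[-1,1]$ it is the same for $z$ and for $z+\varepsilon\cos\pi z$. In density deconvolution, zeros of the characteristic function can be overcome because a density is small at infinity [1], [3]. A regression function is not small at infinity, but when it is large, the *probability of a bounded response* is small. Both of our main results rest on this observation.

Section 2 removes oddness and symmetry, and also monotonicity when $|M|\to\infty$, and gives the exact condition on the error law. Section 3 determines the minimax risk over all sequential procedures, up to constants, when the slope is bounded above and below. Unlike [5], we assume that the error law is known and independent of the level, so our theorems do not contain theirs. Theorem 2.2 and Remark 2.2 show that neither assumption can simply be dropped once oddness is given up.

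**1. Assumptions and notation.** A *model* is a Markov kernel $Q=(Q_z)_{z\in\mathbb R}$, where $Q_z$ is the law of $M(z)+V_z$, such that $EV_z=0$ and, for some $\theta$ (the *root*),

$$\sup_z \operatorname{Var}V_z<\infty,\qquad \sup_z\frac{|M(z)|}{1+|z|}<\infty,\qquad (z-\theta)M(z)>0\quad(z\ne\theta).\tag{1.1}$$

An *error law* is a distribution $\mu$ with mean zero and finite variance. In an experiment at level $x$, an unobserved $U$ with law $\mu$ is drawn independently of the past, and a response $Y$ with conditional law $Q_{x+U}$ is observed. A *procedure* chooses the levels sequentially, possibly at random, and gives an estimate $\theta_n$ after $n$ experiments. It is *consistent* on a class if $\theta_n\to\theta$ in probability for each model of the class. Put

$$Tf(x)=Ef(x+U),\qquad \varphi(t)=Ee^{itU},\qquad Z=\{t\in\mathbb R:\varphi(t)=0\}.$$

The *spectrum* of a bounded function is the support of its distributional Fourier transform. A closed set is a *set of uniqueness* if it contains the spectrum of no non-zero continuous function tending to zero at $\pm\infty$. This is the version on the line of the classical notion for trigonometric series [8]. Closed countable sets are sets of uniqueness, and sets of uniqueness are nowhere dense.

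We write $\|\cdot\|$ for the supremum norm, and $C,c$ for positive constants that may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$.

One construction will serve for the lower bounds of both sections. Given $\ell>0$ and measurable functions $A,p,d$ of $z$ with $|d|\le p\le\frac14$, put

$$Q_z=(1-2p)\,\delta_{A/(1-2p)}+(p+d)\,\delta_\ell+(p-d)\,\delta_{-\ell}.\tag{1.2}$$

Bounding the variance by the second moment about $A$, we find

$$M=A+2\ell d,\qquad \operatorname{Var}V_z\le \frac{4p^2A^2}{1-2p}+2p(\ell+|A|)^2\le 6p(\ell^2+A^2).\tag{1.3}$$

The response at level $x$ has the law

$$P_x+Td(x)\,(\delta_\ell-\delta_{-\ell}),\tag{1.4}$$

where $P_x$ does not depend on $d$ and gives mass at least $Tp(x)$ to each of $\pm\ell$.

**2. Case of irreducible errors.** Consider three classes of models:

- $\mathcal M_0$: all models;
- $\mathcal M_1$: either $|M(z)|\to\infty$ as $|z|\to\infty$, or $M$ is bounded and non-decreasing;
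- $\mathcal M_2$: either $\liminf_{|z|\to\infty}|M(z)/z|>0$, or $M$ is bounded and non-decreasing.

Every pair $M,V$ admitted by Theorem 2.1 of [5] belongs to $\mathcal M_1$.

THEOREM 2.1. *Let the error law $\mu$ be given. A consistent procedure exists*

(i) *on $\mathcal M_0$ if and only if $Z$ is empty;*

(ii) *on $\mathcal M_1$ if and only if $Z$ is a set of uniqueness;*

(iii) *on $\mathcal M_2$ if and only if $Z$ is nowhere dense.*

*One procedure, depending on $\mu$ only, serves in all three cases, and it converges with probability $1$ and in mean square. If $Z$ is countable, it converges in both senses also for every model with non-decreasing $M$.*

The identifiability behind (i) is the known consequence of Wiener's Tauberian theorem for location families; see [9]. The principal assertion is (ii).

PROOF. *Step 1. For bounded continuous $f$, $Tf=0$ if and only if the spectrum of $f$ lies in $Z$.* This is classical, the second half being the Beurling–Pollard argument [8].

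Let $Tf=0$, and let $\hat\psi$ be smooth with compact support disjoint from $Z$. Then $\hat\psi/\varphi$ is of class $C^2$ with compact support, so it is the transform of an integrable $\psi_1$. We have $\psi=T\psi_1$, and hence $f*\psi=(Tf)*\psi_1=0$. Thus the spectrum lies in $Z$.

Conversely, let $k$ be a Schwartz function with $k(0)=1$ and spectrum in $[-1,1]$, and put $f_a(z)=f(z)k(z/a)$. Then $\int|f_a|^2\le Ca$. The spectrum of $f_a$ lies within $1/a$ of $Z$, where $|\varphi|\le E|U|/a$. By Plancherel's theorem, $\int|Tf_a|^2\le C/a$. Since $Tf_a\to Tf$ pointwise as $a\to\infty$, Fatou's lemma gives $Tf=0$.

*Step 2. Identification.* In Steps 2–4, $Q$ is a fixed model for which the theorem asserts convergence. In particular, $Z$ is nowhere dense. Let the level $X$ have the standard normal density $w$, and let $\rho$ be the density of $X+U$; it is positive and continuous.

Let $\tilde Q$ be any Markov kernel giving $(X,Y)$ the same law as $Q$ does. Since $E|Y|<\infty$, its mean function $\tilde M$ exists a.e. If $M$ is non-decreasing, suppose that $\tilde M$ has a non-decreasing version. We claim that $\tilde M=M$ a.e. Below, $k\ge0$ is an arbitrary smooth function with compact support.

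First let $M$ be bounded and non-decreasing. We have $T\tilde M=TM$ a.e., so monotone convergence gives $\tilde M(\pm\infty)=M(\pm\infty)$. Hence $f=(M-\tilde M)*k$ vanishes at infinity, $f'$ is integrable, and $Tf'=0$. The transform of $f'$ is continuous and vanishes on the dense set $\mathbb R\setminus Z$. So $f=0$, which proves the claim in this case.

In the other cases fix a bounded interval $I$, and put

$$q(z)=Q_z(I),\qquad \tilde q(z)=\tilde Q_z(I),\qquad u=q*k,\qquad \tilde u=\tilde q*k,\qquad f=u-\tilde u .$$

Then $Tu=T\tilde u$, so $f$ has its spectrum in $Z$. It suffices to prove $f=0$, for then intervals with rational endpoints give $Q_z=\tilde Q_z$ a.e. In case (i) this is immediate. For the remaining cases note that $q\le C/(1+M^2)$, by Chebyshev's inequality.

In case (iii), $u$ is integrable, and $\int\tilde u=\int T\tilde u=\int Tu<\infty$. Thus $f$ has a continuous transform vanishing off $Z$, and $f=0$.

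Next suppose that $|M|\to\infty$ at one end of the line. At that end $u\to0$, and hence $T\tilde u\to0$. It follows that $\tilde u\to0$ there. Indeed, $\tilde u$ is Lipschitz, so $\tilde u(z)\ge2\eta$ implies $\tilde u\ge\eta$ on $(z-\delta,z+\delta)$, with $\delta$ independent of $z$. If $a$ is a point of the support of $\mu$, non-negativity of $\tilde u$ then gives

$$T\tilde u(z-a)\ge\eta\,\mu(a-\delta,a+\delta)>0,$$

which cannot hold for arbitrarily distant $z$. Thus $f\to0$ at each end where $|M|\to\infty$. In case (ii) this yields $f=0$ by the definition of a set of uniqueness.

Finally, let $Z$ be countable and let $M$ be non-decreasing and unbounded. Then $f\to0$ at one end at least. If $f\neq0$, its spectrum has an isolated point $t$. Convolution with a suitable Schwartz function produces a bounded function with spectrum $\{t\}$, that is, a non-zero multiple of $e^{itz}$. This convolution must also tend to zero at that end, a contradiction.

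*Step 3. Continuity.* Choose continuous functions $\psi_1,\psi_2,\dots$ on $\mathbb R^2$, bounded by $1$, which determine weak convergence. Define elements of the sequence space $l^2$ by

$$\Psi(x,y)=\bigl(|y|,\ 2^{-1}\psi_1(x,y),\ 2^{-2}\psi_2(x,y),\dots\bigr),\qquad \Gamma(Q)=E_Q\Psi(X,Y).$$

Let $Q^j$ be models with $\Gamma(Q^j)\to\Gamma(Q)$, whose mean functions $M_j$ are non-decreasing if $M$ is. We claim that their roots tend to $\theta$.

The laws of $(X,Y)$ converge weakly and the values $E|Y|$ converge, so the responses are uniformly integrable. The measures $\pi_j(dz,dy)=\rho(z)\,dz\,Q^j_z(dy)$ are tight. Any subsequence therefore has a further subsequence converging weakly to a measure $\rho(z)\,dz\,\tilde Q_z(dy)$.

For bounded continuous $\psi$, the expectation of $\psi(X,Y)$ under $Q^j$ is the $\pi_j$-integral of

$$\rho(z)^{-1}\int\psi(z-v,y)\,w(z-v)\,\mu(dv),$$

which is bounded and continuous. Hence $\tilde Q$ gives $(X,Y)$ the same law as $Q$. For continuous $k$ with compact support, uniform integrability gives, along the subsequence,

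$$\int kM_j\,dz=\int \frac{k(z)}{\rho(z)}\,y\;d\pi_j\longrightarrow\int k\tilde M\,dz .$$

If the $M_j$ are non-decreasing, $\tilde M$ thus has a non-negative distributional derivative, and so a non-decreasing version. By Step 2, $\tilde M=M$ a.e. Consequently $\int kM_j\to\int kM$ along the whole sequence.

Take a non-zero $k\ge0$ supported in $(\theta,\theta+\delta)$. Eventually $\int kM_j>0$, so by (1.1) the root of $M_j$ is less than $\theta+\delta$. In the same way it eventually exceeds $\theta-\delta$.

*Step 4. The procedure.* We use the minimum distance method [12]. Since $l^2$ is separable, we can fix two sequences of models. The first consists of models with non-decreasing mean function, and its image under $\Gamma$ is dense in the image of all such models. The image of the second is dense in $\Gamma(\mathcal M_0)$.

Take independent standard normal levels. When $n$ is a power of $2$, let $\bar\Psi_n$ be the average of $\Psi(X_i,Y_i)$, $i\le n$. Select the first member $Q^*$ of the first sequence with

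$$|\Gamma(Q^*)-\bar\Psi_n|_{l^2}\le2n^{-1/4}.$$

If there is none, select the first such member of the second sequence. Let $\theta_n$ be the root of $Q^*$, truncated to $[-n^{1/8},n^{1/8}]$, or $0$ if nothing is selected. Keep this estimate until the next power of $2$.

By (1.1), $EY^2<\infty$. Hence the event $|\bar\Psi_n-\Gamma(Q)|_{l^2}\le n^{-1/4}$ fails with probability at most $Cn^{-1/2}$. On this event a model $Q^*$ is selected, it comes from the first sequence if $M$ is non-decreasing, and $|\Gamma(Q^*)-\Gamma(Q)|_{l^2}\le3n^{-1/4}$. By Step 3 we then have $|\theta_n-\theta|\le\varepsilon_n$ for a deterministic null sequence $\varepsilon_n$. The Borel–Cantelli lemma along the powers of $2$ gives convergence with probability $1$. Also

$$E(\theta_n-\theta)^2\le\varepsilon_n^2+C(n^{1/8}+|\theta|)^2n^{-1/2}\to0 .$$

*Step 5. Necessity.* Suppose the relevant condition on $Z$ fails. We choose a real $f$ with bounded derivative, $f(0)=\|f\|=1$ and $Tf=0$. We also choose an odd non-decreasing $A$ such that $fA^2$ is bounded.

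In case (i), take $f(z)=\cos tz$ with $t\in Z$, and let $A(z)$ be $z$ truncated to $[-1,1]$.

In case (iii), start from a non-zero Schwartz function with spectrum in an interval of $Z$. Take its real or imaginary part, translate and normalize. Put $A(z)=z$.

In case (ii), start from a non-zero continuous function vanishing at infinity with spectrum in $Z$. By Step 1 it is annihilated by $T$. Smooth it by convolution, take the real or imaginary part, translate and normalize. Choose $t_0=0$ and $t_{j}\ge t_{j-1}+1$ such that $|f(z)|\le j^{-2}$ for $|z|\ge t_j$, $j\ge1$. Let $A$ be odd and piecewise linear with $A(t_j)=j$. Then $|f|A^2\le4$ and $|A|\to\infty$.

In each case $A$ is linear on an interval $[-t_1,t_1]$ with $A(t_1)=1$. Apply (1.2) with $\ell=1$, $p=|f|/4$, and either $d=0$ or $d=\varepsilon f/2$. By (1.3) the variances are bounded, and the mean functions are $A$ and $A+\varepsilon f$. For small $\varepsilon>0$ the latter is strictly increasing on $[-t_1,t_1]$, has the sign of $z$ elsewhere, and is positive at $0$. We thus have two models of the class with different roots. By (1.4) their responses have the same law at every level, so no procedure is consistent for both. □

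THEOREM 2.2. *If $\mu\ne\tilde\mu$ are error laws, no single procedure is consistent under both, even on the models with $\frac12\le M'\le\frac32$.*

PROOF. Let $U,\tilde U$ be independent with these laws, and let $T,\tilde T$ be their operators. Choose a smooth $\psi$ with compact support and $T\psi(0)\ne\tilde T\psi(0)$, scaled so that $\|\psi'\|\le\frac12$. Put $H(z)=z+\psi(z)-T\psi(0)$.

Under $\mu$, let $Q_z$ be the law of $H(z+\tilde U)$. Under $\tilde\mu$, let it be the law of $H(z+U)$. Both are models with slopes in $[\frac12,\frac32]$, and in both situations the response at level $x$ is distributed as $H(x+U+\tilde U)$. The roots differ, since $TH(0)=0\ne\tilde TH(0)$. □

REMARK 2.1. If $U$ is bounded, then $\varphi$ is entire and $Z$ is countable. For every known bounded error law, the root can therefore be found in all models with non-decreasing $M$. This includes $M(z)=\operatorname{sign}z$ with $U=\pm1$, the example of failure given in [5].

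REMARK 2.2. Arbitrary dependence on the level cannot be allowed, even for known bounded symmetric errors. If $U_x=\pm2$ for $|x|<1$ and $U_x=0$ otherwise, no experiment is ever carried out in $(-1,1)$, and a root in that interval cannot be located.

EXAMPLE. Let $E\subset[1,2]$ be compact. Let $w_0$ be the convolution square of the density proportional to $u^{-4}\sin^4(u/5)$. It has finite variance, satisfies $w_0(u)\ge c(1+|u|)^{-4}$, and has a non-negative characteristic function $\varphi_0$ supported in $(-1,1)$. Let $\eta\ge0$ be an even Schwartz function vanishing exactly on $E\cup(-E)\cup\{0\}$. For small $\varepsilon>0$, $\varphi_0+\varepsilon\eta$ is the characteristic function of an error law with $Z=E\cup(-E)$.

By the Salem–Zygmund theorem [8], a Cantor set with constant dissection ratio $\xi<\frac12$ is a set of uniqueness exactly when $1/\xi$ is a Pisot number. Thus a consistent procedure on $\mathcal M_1$ exists for $\xi=\frac13$ but not for $\xi=\frac25$, although $Z$ has measure zero in both cases.

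**3. Case of errors reducible at a price.** For each experiment we now also choose a setting $s$ from a finite or countable set. It has a known error law $\mu_s$ with variance at most $\sigma^2$, an operator $T_s$, and a price $K_s\ge1$. A single setting gives back the irreducible case.

Fix an integer $r\ge1$ and positive constants $C_1<C_2$, $C_3$, $C_4$. Let $\mathcal L$ be the class of models with

$$|\theta|\le1,\qquad C_1\le\frac{M(z_2)-M(z_1)}{z_2-z_1}\le C_2,\qquad \operatorname{Var}V_z\le C_3,\tag{3.1}$$

and, if $r\ge2$, with $\|M^{(r)}\|\le C_4$. The cases $r=1,2$ correspond to Theorems 3.2 and 3.3 of [5]. Put

$$R_N=\inf\ \sup_{\mathcal L}E(\hat\theta-\theta)^2,$$

the infimum being over all sequential randomized procedures whose total price never exceeds $N$.

For $0<h\le\frac14$ put $W(z)=\max(1,h|z|)$ and $b=h^{1/r}$, and let

$$F_h=\{f\in C^r(\mathbb R):\ \|f\|=1,\ \ |f|\le W^{-2},\ \ \|f^{(r)}\|\le1/h\}.$$

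These sets grow as $h$ decreases. Fix $\bar h\le\frac14$, depending on $r$ only, with $F_{\bar h}$ non-empty. For $h\le\bar h$ define

$$\kappa(h)=\inf_{f\in F_h}\ \sup_s\ K_s^{-1/2}\,\|W\,T_sf\| .$$

This is a non-decreasing function of $h$. Let

$$h_N=\inf\{h\le\bar h:\ h\,\kappa(h)\ge N^{-1/2}\},$$

with $h_N=\bar h$ if the set is empty.

THEOREM 3.1. *For every such family of settings and every $N\ge1$,*

$$c\,h_N^2\le R_N\le C\,h_N^2,$$

*where $c$ and $C$ depend only on $r,\sigma,C_1,\dots,C_4$.*

The description of a risk by a modulus, with a two-point lower bound matched through duality, follows the idea of [4]. The additional difficulty here is that the response laws are arbitrary and unbounded and form a non-convex class.

PROOF. From $W(x)\le(1+|u|)W(x+u)$ and Jensen's inequality we get

$$\|WT_sf\|\le(1+\sigma)\|Wf\|,\qquad T_s(W^{-2})\ge(1+\sigma)^{-2}W^{-2}.\tag{3.2}$$

In particular $\kappa\le1+\sigma$ and $h_N>0$. We shall also use the Landau–Kolmogorov inequality $\|f^{(j)}\|\le C\|f\|^{1-j/r}\|f^{(r)}\|^{j/r}$, $0\le j\le r$. It gives $\|f'\|\le C/b$ on $F_h$. Applied to $M'$, it bounds the derivatives of orders $1,\dots,r$ uniformly on $\mathcal L$ when $r\ge2$.

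*Step 1. Lower bound.* Let $h=h_N/2$. Since $h\kappa(h)<N^{-1/2}$, some $f\in F_h$ satisfies $\|WT_sf\|\le K_s^{1/2}/(hN^{1/2})$ for all $s$. We have $|f(z_0)|=1$ at some $|z_0|\le1/h$. Put $f_0(z)=f(z+z_0)/f(z_0)$. As $W(z)\le2W(z+z_0)$,

$$f_0(0)=1,\qquad |f_0|\le4W^{-2},\qquad \|WT_sf_0\|\le\frac{2K_s^{1/2}}{hN^{1/2}}.\tag{3.3}$$

Put $a=(C_1+C_2)/2$, and apply (1.2) with

$$A(z)=az,\qquad \ell=1/h,\qquad p=\varepsilon h^2W^{-2},\qquad d=\pm\varepsilon h^2f_0/8 .$$

Then $|d|\le p/2$. By (1.3), the mean functions are $az\pm\varepsilon hf_0(z)/4$ and the variances are at most $6\varepsilon(1+a^2)$. Since $h\|f_0'\|\le C$ and $h\|f_0^{(r)}\|\le1$, both models lie in $\mathcal L$ if $\varepsilon$ is a small enough constant. Their roots lie on opposite sides of $0$, each at distance at least $\varepsilon h/(4C_2)$.

By (1.4), the two response laws at level $x$ and setting $s$ differ only at $\pm\ell$. There their masses differ by $2|T_sd(x)|$ and are at least $T_sp(x)/2$. Their Kullback–Leibler divergence is at most their $\chi^2$-divergence, which by (3.2) and (3.3) is at most

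$$\frac{16\,(T_sd(x))^2}{T_sp(x)}\le\varepsilon(1+\sigma)^2\frac{K_s}{N}.$$

A procedure makes at most $N$ experiments, with prices adding up to at most $N$. By the chain rule, the divergence between the laws of its whole record is at most $\varepsilon(1+\sigma)^2$. We may take this to be at most $\frac12$. By Pinsker's inequality the total variation distance is then at most $\frac12$. Under one of the two models, $\hat\theta$ therefore lies on the wrong side of $0$ (or at $0$) with probability at least $\frac14$. Hence $R_N\ge ch^2$.

*Step 2. An approximate inverse.* Let $h_*=\min\{\bar h,\,C_1/(32C_2)\}$. In Steps 2–4 fix $h\le h_*$ with $\kappa=\kappa(h)>0$, and a point $|x|\le1$. We construct an estimate of $M(x)$ with

$$\text{mean-square error}\le Ch^2,\qquad \text{price}\le C/(h\kappa)^2 .\tag{3.4}$$

The set $F_h$ is equicontinuous, and $W|f|\le1/W$ on it. So it is totally bounded in the norm $\|Wf\|$. Cover it by finitely many balls of radius $\kappa/(4+4\sigma)$ with centres $f_i\in F_h$. For each $i$ choose $\xi_i,s_i$ so that the functional

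$$L_if=K_{s_i}^{-1/2}\,W(\xi_i)\,T_{s_i}f(\xi_i)$$

satisfies $|L_if_i|\ge3\kappa/4$. By (3.2),

$$K_{s_i}\le C/\kappa^2,\qquad \max_i|L_if|\ge\kappa/2\quad\text{for all }f\in F_h.\tag{3.5}$$

Let $\mathcal F$ be the space of $C^r$ functions for which

$$[f]=\max\Bigl\{h\|f^{(r)}\|,\ \sup_{|z|\ge1/h}W(z)^2|f(z)|\Bigr\}$$

is finite. For $f\in\mathcal F$, either $\|f\|\le[f]$ or $f/\|f\|\in F_h$. Hence

$$|f(x)|\le[f]+(2/\kappa)\max_i|L_if| .$$

By the Hahn–Banach theorem, the functional $(f,(L_if)_i)\mapsto f(x)$ extends linearly to all pairs $(f,(v_i)_i)$, remaining dominated by $[f]+(2/\kappa)\max_i|v_i|$. The coefficients $\lambda_i$ of the $v_i$ in this extension satisfy

$$\sum_i|\lambda_i|\le2/\kappa,\qquad \Bigl|f(x)-\sum_i\lambda_iL_if\Bigr|\le[f]\quad\text{for all }f\in\mathcal F.\tag{3.6}$$

*Step 3. Discarding large responses.* Fix a smooth $\chi$ with $\chi(y)=y$ for $|y|\le C_1/16$ and $\chi(y)=0$ for $|y|\ge C_1/8$. Put

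$$g(y)=\chi(hy)/h,\qquad G(z)=\int g\,dQ_z .$$

Then $\|g\|\le C/h$, $\|g'\|\le C$ and $\|g''\|\le Ch$. The function $(g\circ M)^{(r-1)}$ has Lipschitz constant at most $C$. Also $g(M(x))=M(x)$, because $|M(x)|\le2C_2$ and $h\le h_*$. Taylor's formula and $EV_z=0$ give

$$\|G-g\circ M\|\le Ch.\tag{3.7}$$

If $|z|\ge1/(2h)$, then $|z|\ge2$ and $|M(z)|\ge C_1|z|/2$, while $g(y)\ne0$ requires $|y|<C_1|z|/4$. By Chebyshev's inequality,

$$Q_z\{g\ne0\}\le C/z^2\qquad\text{for } |z|\ge1/(2h).\tag{3.8}$$

Fix a smooth kernel $k$ supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,r-1$. Put $k_b(z)=k(z/b)/b$ and $f=G*k_b$. Splitting $G$ according to (3.7), we obtain

$$|f(x)-M(x)|\le C(b^r+h),\qquad \|f^{(r)}\|\le C(1+hb^{-r}).$$

By (3.8), $|f(z)|\le C/(hz^2)$ for $|z|\ge1/h$. Since $b^r=h$, we have $[f]\le Ch$, and (3.6) becomes

$$\Bigl|M(x)-\int W(\xi)\,T_sG(\xi)\,\Lambda(d\xi,ds)\Bigr|\le Ch,\tag{3.9}$$

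where

$$\Lambda(d\xi,ds)=\sum_i\lambda_iK_{s_i}^{-1/2}\,\frac{W(\xi_i)}{W(\xi)}\,k_b(\xi_i-\xi)\,d\xi\ \delta_{s_i}(ds).$$

The signed measure $\Lambda$ does not depend on the model, and

$$\int K_s^{1/2}\,d|\Lambda|\le C/\kappa.\tag{3.10}$$

*Step 4. Stratified sampling.* Divide the pairs $(\xi,s)$ into cells according to three criteria:

- the position of $\xi$, either in one of at most $C/h$ intervals of length at most $1$ partitioning $[-1/h,1/h]$, or in the exterior of that interval;
- the integer $l\ge0$ with $2^l\le K_s<2^{l+1}$;
- the sign of $\Lambda$, in a Hahn decomposition.

In a cell $B$ with $w_B=|\Lambda|(B)>0$, make

$$n_B=\bigl\lceil w_B\,2^{-l/2}/(h^2\kappa)\bigr\rceil$$

experiments at independent pairs $(\xi,s)$ drawn from $|\Lambda|/w_B$ restricted to $B$. Multiply the average of $W(\xi)g(Y)$ by $\Lambda(B)$, and sum over the cells. The result $\hat M$ is an unbiased estimate of the integral in (3.9).

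In every cell the variance of $W(\xi)g(Y)$ is at most $C$. If $\xi$ ranges over a bounded interval containing a point $\xi^*$, then $W=1$ and

$$|g(Y)-g(M(\xi^*))|\le C(1+|U|+|V_{\xi+U}|).$$

If $|\xi|>1/h$, then (3.8) gives

$$E\bigl(g(Y)^2\mid\xi,s\bigr)\le Ch^{-2}\bigl\{\mu_s(|u|>|\xi|/2)+\xi^{-2}\bigr\}\le C\,W(\xi)^{-2}.$$

Therefore, by (3.10),

$$\operatorname{Var}\hat M\le C\sum_Bw_B^2/n_B\le Ch^2\kappa\sum_Bw_B2^{l/2}\le Ch^2 .$$

By (3.5), only values $2^l\le C/\kappa^2$ occur. So the price is at most

$$\sum_B2^{l+1}n_B\le\frac{2}{h^2\kappa}\sum_Bw_B2^{l/2}+\sum_B2^{l+1}\le\frac{C}{h^2\kappa^2}+\frac{C}{h\kappa^2}.$$

This proves (3.4). To make the construction measurable in $x$, first round $x$ to a finite grid of mesh $h$ in $[-1,1]$. This changes $M(x)$ by at most $C_2h$.

*Step 5. The recursion.* Put $\beta=1-C_1/C_2$, $\gamma=(1+\beta)/2$ and $\eta_j=h_*\gamma^{j-1}$. Given $h\le h_*$ with $\kappa(h)>0$, start from $x_1=0$. As long as $\eta_j\ge h$, set

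$$x_{j+1}=\Pi\bigl(x_j-\hat M_j/C_2\bigr).$$

Here $\Pi$ is the projection onto $[-1,1]$, and $\hat M_j$ is the above estimate of $M(x_j)$ with accuracy parameter $\eta_j$, formed from new experiments.

By (3.1), $|x-\theta-M(x)/C_2|\le\beta|x-\theta|$. Thus $e_j=\{E(x_j-\theta)^2\}^{1/2}$ satisfies $e_{j+1}\le\beta e_j+C\eta_j$. As $\beta<\gamma$, induction gives $e_j\le C\eta_j$. The last iterate therefore has mean-square error at most $Ch^2$. Since $\kappa$ is non-decreasing, the total price is at most

$$C\kappa(h)^{-2}\sum_{\eta_j\ge h}\eta_j^{-2}\le C_5/(h\kappa(h))^2,\qquad C_5\ge1 .$$

Now take $h=2C_5^{1/2}h_N$. If $h>h_*$, the estimate $0$ has risk at most $1\le Ch_N^2$. Otherwise

$$h\kappa(h)\ge C_5^{1/2}\,2h_N\,\kappa(2h_N)\ge(C_5/N)^{1/2},$$

so the recursion costs at most $N$ and has risk at most $Ch_N^2$. □

We now evaluate the rate in four cases. The symbol $\pm1$ stands for a variable taking the two values with equal probabilities.

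THEOREM 3.2. *Let the settings be $s=1,2,\dots$, with $K_s=s$ and $\mu_s$ the law of $s^{-1/2}\zeta$, where $E\zeta=0$ and $E\zeta^2\le1$.*

(a) *If $\zeta$ has a bounded density, then $R_N\asymp N^{-1/2}$ for $r=1$, and $R_N\asymp N^{-2/3}$ for $r=2$.*

(b) *If $\zeta=\pm1$, then $R_N\asymp N^{-1}$ for every $r$.*

*Alternatively, let there be one setting, of price $1$, whose error is a sum of $m\ge1$ independent variables.*

(c) *If these are $\pm1$, then $R_N\asymp N^{-1/(m+1)}$ for every $r$.*

(d) *If these are uniform on $[-1,1]$, then $R_N\asymp N^{-r/(r+m+mr)}$.*

*The constants may depend also on the law of $\zeta$ or on $m$.*

PROOF. If $\kappa(h)\asymp h^\alpha$ as $h\to0$, Theorem 3.1 gives $R_N\asymp N^{-1/(1+\alpha)}$. So we must show that $\kappa(h)$ is of order $b$, $1$, $h^m$ and $(hb)^m$, respectively.

(a) For $f\in F_h$ and $r\le2$, Taylor's formula gives $\|T_sf-f\|\le h^{-1}s^{-r/2}$. This is at most $\frac12$ for $s=\lceil4/b^2\rceil$, so $\kappa\ge cb$.

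Conversely, let $f(z)=\psi(z/b)$, where $\psi$ is smooth with compact support, $\|\psi\|=1$ and $\|\psi^{(r)}\|\le1$. For small $h$, $f\in F_h$. The density of $\mu_s$ is at most $Cs^{1/2}$, so $s^{-1/2}\|T_sf\|\le Cb$. For $|x|>1/h$, Chebyshev's inequality gives $W(x)|T_sf(x)|\le4h/|x|\le4b$. Hence $\kappa\le Cb$.

(b) The identity

$$f(x)=T_4f(x+\tfrac12)+T_4f(x-\tfrac12)-T_1f(x)$$

gives $\kappa\ge\frac15$, and $\kappa$ is bounded by (3.2).

(c), (d). For the lower estimates we sum translates, a device used for the same error laws in [1]. Let $\tau$ be translation by $1$, and let $D$ be $\tau^2$ or $-\tau^2$. Suppose that $|v|\le4W^{-2}$ and that $|v(z_0)|\ge\frac34$ at some $|z_0|\le1/h$. For $J=\lceil C/h\rceil$ with $C$ large,

$$\tfrac12\le|(I-D^J)^mv(z_0)|\le J^m\|(I-D)^mv\| .$$

Thus $\|(I-D)^mv\|\ge ch^m$.

Let $f\in F_h$. In case (c) take $v=f$. Since $(I+\tau^2)^mf=2^m\tau^mTf$, we get $\|Tf\|\ge ch^m$. In case (d) take $v=f*k_{\varepsilon b}$, where now $k$ is a smooth probability density supported in $[-1,1]$. As $\|f'\|\le C/b$, this $v$ has the required properties for a small constant $\varepsilon$. Since

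$$(\tau-\tau^{-1})^mv=2^m\,(Tf)*k_{\varepsilon b}^{(m)},$$

we get $\|Tf\|\ge c(hb)^m$.

For the upper estimates let $f(z)=\psi(hz)\cos\omega z$, where $\psi$ is smooth, supported in $[-1,1]$, and $\psi(0)=\|\psi\|=1$. In case (c) take $\omega=\pi/2$. In case (d) let $\omega$ be the largest multiple of $\pi$ not exceeding $1/(2b)$. Then $f\in F_h$ for small $h$.

Averaging over one summand of the error turns $e^{i\omega z}\psi(hz)$ into $e^{i\omega z}\psi_1(hz)$. In the two cases, respectively,

$$\psi_1(t)=\frac{ih}{2}\int_{-1}^1\psi'(t+hu)\,du,\qquad \psi_1(t)=\frac{ih}{2\omega}\int_{-1}^1(e^{i\omega u}-e^{i\omega})\,\psi'(t+hu)\,du,$$

the second formula by partial integration. In both cases $\|\psi_1^{(j)}\|\le C(h/\omega)\|\psi^{(j+1)}\|$ for all $j$. Repeating this $m$ times gives $\|Tf\|\le C(h/\omega)^m$. Since $W\le1+m$ on the support of $Tf$, the same bound holds for $\kappa$. □

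REMARK 3.1. By (a), no sequential procedure improves the orders of [5] in the minimax sense, even when the errors are known to be normal. Lower bounds of a related kind were obtained in [7] for oracles whose bias is chosen by an adversary. Here the bias comes from one fixed, known law.

REMARK 3.2. The errors in (b) are those used in the optimality proof of [5]. Once their law is known, the error-free order $N^{-1}$ is attained with prices $1$ and $4$ only. The cancellation resembles Richardson–Romberg extrapolation [6], but it is exact and needs no expansion of the bias.

REMARK 3.3. For an irreducible uniform error and $r=1$, part (d) gives the order $N^{-1/3}$, although the mean response does not identify the root.

**4. Generalization.** We have not found the exact condition on $Z$ for the class of all non-decreasing $M$. Theorem 2.1 shows that countability is sufficient. The construction for (iii), whose two mean functions are increasing for small $\varepsilon$, shows that $Z$ must be nowhere dense. The construction for (ii) need not preserve monotonicity. The procedure of Section 2 is an existence result, and a simple recursion with the same range of validity would be of interest, as would an extension to several dimensions.
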